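# THE BEST CUTOFF IN FOURIER DENSITY ESTIMATION ON A CLOSED RIEMANNIAN MANIFOLD

Claude

*Autonomous unpublished manuscript*

Given a sample from a density on a closed Riemannian manifold of dimension $m\ge2$, we determine what the truncated eigenfunction expansion achieves when its cutoff is well chosen. Every $f\in L_p$ is the $L_p$ limit of a subsequence of its partial sums if and only if $2m/(m+1)\le p\le 2(m+1)/(m-1)$. The same condition is necessary and sufficient for some data-driven cutoff to give $L_p$ consistency at all densities in $L_p$. Over Nikol'skii balls of sufficient smoothness we find the exact rate for the best cutoff, for all $1\le p\le\infty$, up to a logarithmic factor in one borderline case.

*Key words and phrases.* Nonparametric density estimation, eigenfunction expansions, mean convergence, spectral function, Stein–Tomas exponent.

**1. Introduction.** A density on a closed manifold can be estimated by expanding the empirical measure in eigenfunctions of the Laplace–Beltrami operator and discarding the eigenvalues beyond a cutoff $T$. Hendriks (1990) studied this estimator and set out to choose $T$ so as to minimize the error in the $L_2$ and the supremum senses. His model was the $L_1$ theory on the circle of Devroye and Györfi (1985). His bounds are all derived through $L_2$, and they leave open what the best cutoff achieves in any other norm.

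On the circle the partial sums converge in $L_p$ for $1<p<\infty$, by the theorem of M. Riesz. In dimension $m\ge2$ this fails for every $p\ne2$, by Fefferman (1971) and the transplantation theorem of Mitjagin (1974) and Kenig, Stanton and Tomas (1982). The later $L_p$ theory of density estimation uses smoothed cutoffs or wavelets instead; see Baldi, Kerkyacharian, Marinucci and Picard (2009) and Cleanthous, Georgiadis, Kerkyacharian, Petrushev and Picard (2020). For recent work with spectral blocks, see Klopp and Noskov (2026).

Fefferman's theorem produces a bad function for each sequence of cutoffs. A statistician, however, chooses the cutoff after seeing the data, and so needs to know whether each function has good cutoffs. We show that this is the case exactly when
$$\frac{2m}{m+1}\le p\le\frac{2(m+1)}{m-1},$$
on every closed manifold of dimension $m\ge2$. Outside this interval we construct densities for which all large cutoffs are bad, and we find the power of $T$ that is lost. This gives the rate of the estimator under its best cutoff in every $L_p$ norm. Only a logarithmic factor in one borderline case is left undetermined.

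The upper bounds build on the theory of Riesz means. Localization combined with an $L_2$ restriction estimate goes back to Fefferman (1973) and, on manifolds, to Sogge (1987). Averages over the cutoff occur in the square functions of Stein (1958), Christ (1985), Seeger (1986) and Lee, Rogers and Seeger (2014). In the flat case, the interior of our interval is implicit in that work, and weak type bounds at the lower end are due to Kim and Seeger (2019). Logarithmic means of norms were used by Smith (1983) for the Hardy space of the circle. What we believe to be new is the norm convergence at both endpoints, the sharpness of the interval, the exact loss outside it, and the statistical results.

Section 2 states the results. Section 3 treats the partial sums and Section 4 the estimator. Section 5 shows that a cutoff fixed in advance does worse.

**2. Main results.** Throughout, $\mathbf M$ is a smooth, closed, connected Riemannian manifold of dimension $m\ge2$, with distance $d$. The observations $Y_1,\dots,Y_N$ are i.i.d. with density $f$ relative to the volume, and $P_N$ is their empirical measure. Positive constants $c,C$ may depend on $\mathbf M$ and on the exponents and parameters of the statement at hand.

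2.1. *Preliminaries.* Let $\{\phi_l\}$ be a real orthonormal basis with $\Delta\phi_l=\mu_l^2\phi_l$, $\mu_l\ge0$, and put $D=\sqrt\Delta$. The spectral function
$$e(x,y,T)=\sum_{\mu_l^2<T}\phi_l(x)\phi_l(y)$$
is the kernel of a projection $E_T$. The Fourier estimator is
$$f_T^*(x)=E_TP_N(x)=\frac1N\sum_{i=1}^Ne(x,Y_i,T).$$

Fix an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Put $V_\lambda=\chi(D/\lambda)$. For $s>0$ and $1\le r\le\infty$, the norm of the Nikol'skii space $B^s_{r,\infty}$ is
$$\|f\|_{s,r}=\|f\|_r+\sup_{\lambda\ge1}\lambda^s\|f-V_\lambda f\|_r .$$
This space contains the functions with $s$ derivatives in $L_r$. For $r=\infty$ and noninteger $s$ it is the Hölder space. Let $\mathcal F(s,r,L)$ be the set of densities with $\|f\|_{s,r}\le L$. We always assume $L>\|f_0\|_r$, where $f_0$ is the uniform density. Finally, put
$$p_0=\frac{2m}{m+1},\qquad p_1=\frac{2(m+1)}{m-1}.$$

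2.2. *Convergence and rates.*

THEOREM 2.1 (Consistency). *Let $1\le p\le r\le\infty$. The following are equivalent.*

(a) *$r\ge p_0$ and $p\le p_1$.*

(b) *For every $f\in L_r$, $\liminf_{T\to\infty}\|E_Tf-f\|_p=0$.*

(c) *For every $f\in L_r$,*
$$\lim_{U\to\infty}\frac1{\log U}\int_1^U\|E_Tf-f\|_p\,\frac{dT}T=0.$$

(d) *There are statistics $\hat T=\hat T(Y_1,\dots,Y_N)$ such that $\mathbf E\|f^*_{\hat T}-f\|_p\to0$ for every density $f\in L_r$.*

*If* (a) *fails, there is a density $f\in L_r$ with $\|E_Tf\|_p\to\infty$ as $T\to\infty$.*

In particular, $L_1$ consistency at all densities in $L_r$ is possible exactly when $r\ge 2m/(m+1)$.

For arbitrary $1\le r,p\le\infty$ define
$$\kappa=\begin{cases}m(1/r-1/p_0),&\max(r,p)\le p_0,\\ m(1/p_1-1/p),&\min(r,p)\ge p_1,\\ m(1/r-1/p)_+,&\text{otherwise.}\end{cases}\tag{2.1}$$
For $s>\kappa$ put $\theta=(s-\kappa)/(2(s-\kappa)+m)$ and
$$R_N=\begin{cases}(\log N/N)^\theta,&p=\infty,\\ N^{-\theta}(\log N)^{(1-2\theta)/p_0},&r\le p=p_0,\\ N^{-\theta},&\text{otherwise.}\end{cases}$$

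THEOREM 2.2 (Rates). *Let $1\le r,p\le\infty$ and $s>\kappa$.*

(i) *There are statistics $\hat T$, depending on $p,r,s$, such that for all large $N$,*
$$\sup_{f\in\mathcal F(s,r,L)}\mathbf E\|f^*_{\hat T}-f\|_p\le CR_N,$$
*provided $\min(r,p)\ne p_1$. If $\min(r,p)=p_1$, the bound holds with the additional factor $(\log N)^{(1-2\theta)/p_1}$.*

(ii) *There is a density $f\in\mathcal F(s,r,L)$, independent of $N$, such that for all large $N$,*
$$\mathbf E\inf_{T>0}\|f_T^*-f\|_p\ge cR_N.$$

The lower bound applies even to a cutoff chosen with knowledge of both the sample and $f$.

EXAMPLE. On a closed surface, such as the sphere or the projective plane, the interval $[p_0,p_1]$ is $[4/3,6]$. For Hölder densities of order $s>1/3$, the best cutoff gives the supremum norm rate $(\log N/N)^{(3s-1)/(6s+4)}$.

In any dimension, the choice $r=2$, $p=\infty$, $s>m/2$ covers the class of Theorem 2.2 of Hendriks (1990). His rate $N^{-(2s-m)/(4s+2m)}$ improves to $(\log N/N)^{(2s-m)/(4s)}$.

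**3. The spectral function and the partial sums.** We work with the frequency $t=\sqrt T$ and write $S_t=E_{t^2}$. Put $\psi(u)=\chi(u/8)-\chi(2u)$ and $\Psi_\lambda=\psi(D/\lambda)$. On $[0,\infty)$ the function $\psi$ is nonnegative, is supported in $[\frac14,8]$ and equals 1 on $[\frac12,4]$. Hence
$$S_t=V_{\lambda/2}+S_t\Psi_\lambda,\qquad\lambda\le t\le2\lambda.\tag{3.1}$$

3.1. *Known facts.* We use five standard results.

1. [Hörmander (1968).] For $t\ge1$ one has $e(x,x,t^2)=v_mt^m+O(t^{m-1})$ uniformly in $x$, with $v_m>0$. For each $\varepsilon>0$, $e(x,y,t^2)=O(t^{m-1})$ uniformly for $d(x,y)\ge\varepsilon$. If $G$ has bounded variation and is supported in $(0,8t]$, summation by parts therefore gives
$$G(D)(y,y)=mv_m\int G(u)u^{m-1}du+O(t^{m-1}\operatorname{Var}G),\tag{3.2}$$
$$G(D)(x,y)=O(t^{m-1}\operatorname{Var}G),\qquad d(x,y)\ge\varepsilon.\tag{3.3}$$

2. [Sogge (1988).] For $q\ge p_1$, $l\ge0$ and $\sigma=m(\frac12-\frac1q)-\frac12$,
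$$\|1_{[l,l+1)}(D)g\|_q\le C(1+l)^\sigma\|g\|_2.$$

3. [Finite propagation speed; Cheeger, Gromov and Taylor (1982).] If $F$ is an even Schwartz function and $\hat F$ is supported in $[-\rho,\rho]$, the kernel of $F(D)$ vanishes for $d(x,y)>\rho$.

4. [A consequence of facts 1 and 3; see also Cleanthous et al. (2020).] Let $F$ range over a bounded set of even Schwartz functions and let $\lambda\ge\frac12$. The kernel of $F(D/\lambda)$ is $O(\lambda^m(1+\lambda d(x,y))^{-n})$ for every $n$. Hence
$$\|F(D/\lambda)g\|_p\le C\lambda^{m(1/r-1/p)_+}\|g\|_r .\tag{3.4}$$
Also $V_\lambda g\to g$ in $L_p$ when $g\in L_p$ and $p<\infty$.

5. There is $\tau_0>0$ such that, for $|\tau|\le\tau_0$, $\lambda\ge1$ and every $n$,
$$|e^{i\tau D}\Psi_\lambda(x,y)|\le C_n\lambda^m(1+\lambda|\tau|)^{-(m-1)/2}\big(1+\lambda\big||\tau|-d(x,y)\big|\big)^{-n}.$$
This is the usual consequence of the short time parametrix, whose phase is $\langle\exp_y^{-1}x,\xi\rangle+\tau|\xi|$ and whose amplitude has order zero [see Canzani and Hanin (2015)]. One applies stationary phase in $\xi/|\xi|$ and integrates by parts in $|\xi|$.

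3.2. *Averages over the cutoff.* Let $\lambda=2^j$ with $j\ge0$, and write $\operatorname{av}$ for the mean over $t\in[\lambda,2\lambda]$. Put
$$\ell(\lambda)=\begin{cases}(\log2\lambda)^{1/p_0},&r\le p=p_0,\\(\log2\lambda)^{1/p_1},&\min(r,p)=p_1,\\1,&\text{otherwise.}\end{cases}$$

THEOREM 3.1. *For $1\le r,p\le\infty$,*
$$\operatorname{av}\|S_tf\|_p\le C\lambda^\kappa\ell(\lambda)\|f\|_r.\tag{3.5}$$
*For $p_0\le q\le p_1$ and integers $J\ge1$,*
$$\int_1^{2^J}\|S_tf\|_q^q\,\frac{dt}t\le CJ\|f\|_q^q.\tag{3.6}$$

At the endpoints, (3.5) allows a logarithmic loss on each dyadic interval. The content of (3.6) is that one function cannot incur this loss on many intervals.

We first split $S_t$ according to the distance over which it acts. Let $H=1_{(-\infty,0)}$ and $h=H*\eta$, where $\hat\eta=\chi$. For $1\le k\le j$ put $\rho=2^{k-j}$ and $b_k(u)=h(u)-h(u/2)$. For $k=j+1$ put $\rho=1$ and $b_k=H-h$. In both cases $\lambda\rho\asymp2^k$. For real $t$ define
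$$B_t^k=b_k(\rho(D-t))+b_k(-\rho(D+t)),$$
the dependence on $j$ being understood. Telescoping gives
$$S_t=B_t^0+\sum_{k=1}^{j+1}B_t^k,\qquad B^0_t=(1_{(-t/\lambda,t/\lambda)}*\eta)(D/\lambda),\qquad t>0.\tag{3.7}$$
By fact 4, $B^0_t$ is bounded on every $L_q$, uniformly for $t\in[\lambda,2\lambda]$.

Let $k\ge1$. The multiplier of $B_t^k$ at $u\ge0$ is $O((1+\rho|u-|t||)^{-n})$ for every $n$. Its kernel vanishes for $d(x,y)>C\rho$, by fact 3 if $k\le j$ and by compactness if $k=j+1$. For a function $u_t(x)$ put
$$[u](x)=\Big(\lambda^{-1}\int_{\mathbb R}|u_t(x)|^2dt\Big)^{1/2}.$$
The bound on the multiplier gives
$$\|[B^kg]\|_2\le C2^{-k/2}\|g\|_2.\tag{3.8}$$
The Fourier transform of $t\mapsto B_t^kg(x)$ is supported in $\rho/4\le|\tau|\le\rho$ if $k\le j$, and in $|\tau|\ge\frac12$ if $k=j+1$. No point lies in more than four of these sets. By Plancherel's theorem, for any $g_k\in L_2$ and $1\le q\le2$,
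$$\Big[\sum_{k\ge1}B^kg_k\Big]^q\le C\sum_{k\ge1}[B^kg_k]^q\quad\text{a.e.}\tag{3.9}$$

For $0<\delta\le1$, let $\mathcal Q_\delta$ be the Voronoi partition of a maximal $\delta$-separated set. Its cells have diameter at most $2\delta$, and each contains an open ball of radius $\delta/2$.

LEMMA 3.1. *The following inequalities hold:*
$$\|[B^k\Psi_\lambda f]\|_q\le C2^{km(1/q-1/p_0)}\|f\|_q,\qquad1\le q\le2,\ k\ge1,\tag{3.10}$$
$$\Big\|\Big[\sum_{k\ge1}B^k\Psi_\lambda f\Big]\Big\|_p\le C\|f\|_{p_0},\qquad1\le p<p_0,\tag{3.11}$$
$$\sum_{j=0}^{J-1}\sum_{k=1}^{j+1}\|[B^k\Psi_{2^j}f]\|_{p_0}^{p_0}\le CJ\|f\|_{p_0}^{p_0}.\tag{3.12}$$

PROOF. Let $1/\lambda\le\delta\le\rho$. For $1\le q\le2$ we have
$$\|[B^kg]\|_q\le C2^{-k/2}\rho^{m(1/q-1/2)}\Big(\sum_{Q\in\mathcal Q_\delta}\|1_Qg\|_2^q\Big)^{1/q}.\tag{3.13}$$
For $q=2$ this is (3.8). For $q=1$ it follows from (3.8) and the Cauchy–Schwarz inequality, since $[B^k(1_Qg)]$ is supported in a set of volume $O(\rho^m)$. The other cases follow by interpolation of the map $(g_Q)\mapsto B^k\sum1_Qg_Q$ on $\ell_q(L_2)$.

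Fact 4 and Minkowski's inequality give, for $Q\in\mathcal Q_\delta$,
$$\|1_Q\Psi_\lambda f\|_2\le C\lambda^{m/2}w_Q,\qquad w_Q=\int\Big(1+\frac{d(y,Q)}\delta\Big)^{-m-1}|f(y)|\,dy,\tag{3.14}$$
and $\sum_Qw_Q\le C\|f\|_1$. With (3.13) this proves (3.10) for $q=1$, where the factor is $2^{k(m-1)/2}$. Interpolation with (3.8) proves (3.10) in general.

To prove (3.11), fix $a>0$. Write $f=f_k'+f_k''$, where $f_k'$ is the restriction of $f$ to the set $|f|>a2^{k(m+1)/2}$. Summing geometric series, we obtain from (3.10) and (3.9)
$$\Big\|\Big[\sum_kB^k\Psi_\lambda f_k'\Big]\Big\|_1\le C\sum_k2^{k(m-1)/2}\|f_k'\|_1\le Ca^{1-p_0}\|f\|_{p_0}^{p_0},$$
$$\Big\|\Big[\sum_kB^k\Psi_\lambda f_k''\Big]\Big\|_2^2\le C\sum_k2^{-k}\|f_k''\|_2^2\le Ca^{2-p_0}\|f\|_{p_0}^{p_0}.$$
Thus $[\sum_kB^k\Psi_\lambda f]$ exceeds $2a$ on a set of volume at most $Ca^{-p_0}\|f\|_{p_0}^{p_0}$. Since $\mathbf M$ has finite volume, (3.11) follows.

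To prove (3.12), let $q=p_0$ and fix $k\le J$. We use the same partition for $k$ consecutive values of $j$, by taking $\delta(j)=2^{-k\lfloor j/k\rfloor}$. This satisfies $2^{-j}\le\delta(j)\le\rho$. On the set of pairs $(j,Q)$ with $k-1\le j<J$ and $Q\in\mathcal Q_{\delta(j)}$, give $(j,Q)$ the mass $2^{-jm}$. Define the sublinear operator
$$Af(j,Q)=2^{jm/2}\|1_Q\Psi_{2^j}f\|_2.$$
Since $m(1/q-1/2)=1/2$ and $mq/2-m=-q/2$, inequality (3.13) gives
$$\sum_{j=k-1}^{J-1}\|[B^k\Psi_{2^j}f]\|_q^q\le C\|Af\|_q^q.$$
Now $\|Af\|_2^2\le\sum_j\|\Psi_{2^j}f\|_2^2\le C\|f\|_2^2$. Moreover $Af(j,Q)\le C2^{jm}w_Q$ by (3.14). For a fixed value of $\delta$ and a fixed $Q\in\mathcal Q_\delta$, the pairs with $Af(j,Q)>a$ therefore have total mass at most $Cw_Q/a$. At most $2J/k$ values of $\delta$ occur. Hence $A$ is of weak type $(1,1)$ with constant $CJ/k$.

The Marcinkiewicz theorem now yields
$$\|Af\|_q^q\le C(J/k)^{2-q}\|f\|_q^q.$$
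Because $2-q=2/(m+1)<1$, the sum over $k\le J$ is at most $CJ\|f\|_q^q$. □

LEMMA 3.2. *Let $p_1\le q<\infty$ and $k\ge1$. Then*
$$(\operatorname{av}\|B_t^kg\|_q^q)^{1/q}\le C2^{k(m+1)(1/p_1-1/q)}\|g\|_q,\tag{3.15}$$
$$\operatorname{av}\|B_t^kg\|_q\le C\lambda^{m(1/2-1/q)}2^{-k}\|g\|_2.\tag{3.16}$$
*Moreover*
$$\operatorname{av}\|S_tg\|_{p_1}^{p_1}\le C(j+1)\|g\|_{p_1}^{p_1}.\tag{3.17}$$

PROOF. Put
$$W_t(g)^2=\sum_{l=0}^\infty(1+\rho|l-|t||)^{-2}\|1_{[l,l+1)}(D)g\|_2^2.$$
Then $W_t(g)\le\|g\|_2$ and $\lambda^{-1}\int_{\mathbb R}W_t(g)^2dt\le C2^{-k}\|g\|_2^2$. We have $1+l\le(\lambda+|t|)(1+\rho|l-|t||)$. Fact 2, the decay of the multiplier and the Cauchy–Schwarz inequality in $l$ therefore give
$$\|B_t^kg\|_q\le C(\lambda+|t|)^\sigma\rho^{-1/2}W_t(g).\tag{3.18}$$
Averaging proves (3.16).

Next apply (3.18) to $1_Qg$ for $Q\in\mathcal Q_\rho$. The functions $B_t^k(1_Qg)$ are supported in sets that do not depend on $t$ and have bounded overlap. Also
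$$\|1_Qg\|_2\le C\rho^{\sigma+1/2}\|1_Qg\|_q,\qquad\operatorname{av}W_t(1_Qg)^q\le C2^{-k}\|1_Qg\|_2^q.$$
Summing $q$th powers over $Q$ gives (3.15), because $\sigma-1/q=(m+1)(1/p_1-1/q)$.

Choose a Schwartz function $\omega$ with $|\omega|\ge1$ on $[1,2]$ and with $\hat\omega$ supported in $[-1,1]$. As $q\ge2$, Minkowski's inequality gives $\|[u]\|_q^2\le\lambda^{-1}\int\|u_t\|_q^2dt$. Applying this and (3.18) to each $1_Qg$, and summing as before, we obtain
$$\|[\omega(t/\lambda)B_t^kg]\|_q\le C2^{k(\sigma-1/2)}\|g\|_q.\tag{3.19}$$

If $u_k\in L_2(\mathbb R)$ has its Fourier transform supported in $[-2^{k+1},2^{k+1}]$, then
$$\Big\|\sum_ku_k\Big\|_q^q\le C\sum_k\big(2^{k(1/2-1/q)}\|u_k\|_2\big)^q.\tag{3.20}$$
This is the classical embedding of $B^{1/2-1/q}_{2,q}(\mathbb R)$ in $L_q$, $q>2$. It follows by real interpolation from the bounds $\sum\|u_k\|_2$ in $L_2$ and $C\sum2^{k/2}\|u_k\|_2$ in $L_\infty$ [Bergh and Löfström (1976), Theorem 5.6.1].

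Take $q=p_1$, so that $\sigma=1/q$. Apply (3.20) to $u_k(v)=\omega(v)B^k_{\lambda v}g(x)$, $1\le k\le j$, and integrate over $x$. By (3.19), each $k$ contributes at most $C\|g\|_q^q$. The term $k=j+1$ of (3.7) is bounded by (3.15), and the term $k=0$ by fact 4. This proves (3.17). □

PROOF OF THEOREM 3.1. For $q\le2$, Hölder's inequality gives $\operatorname{av}\|u_t\|_q^q\le\|[u]\|_q^q$. We use this together with (3.1) and (3.7).

First,
$$\operatorname{av}\|S_tf\|_q^q\le C\|f\|_q^q,\qquad p_0<q<p_1.\tag{3.21}$$
For $q\le2$ we sum (3.10) over $k$. For $q>2$, interpolation between (3.8) and (3.15) at $p_1$ again gives geometrically decreasing bounds.

Next, (3.5) holds for $r=p_0$ and $p<p_0$ by (3.11). It holds for $r=p=p_0$ by (3.9) and (3.10), and for $r=p=p_1$ by (3.17). For $r=p=q\in(p_1,\infty)$, use (3.15) when $2^k\le\lambda^{m/(m+1)}$ and (3.16) otherwise. Both geometric sums are $O(\lambda^{m(1/p_1-1/q)})$, as required.

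The remaining pairs follow from (3.4) and the identity $S_t=V_{4\lambda}S_tV_{4\lambda}$. In the first case of (2.1) we start from the pair $(p_0,p)$. In the second we start from $(q,q)$ with a finite $q\in[p_1,\min(r,p)]$, taking $q>p_1$ whenever possible. In the third case some $q\in(p_0,p_1)$ lies in the closed interval with ends $r$ and $p$, and we start from (3.21).

For $p_0<q<p_1$, inequality (3.6) follows from (3.21). For $q=p_0$ it follows from (3.9) and (3.12). For $q=p_1$, apply (3.17) to $g=\Psi_{2^j}f$ and use
$$\sum_j\|\Psi_{2^j}f\|_q^q\le C\|f\|_q^q,$$
which holds for $q\ge2$ by interpolation between $L_2$ and $L_\infty$. □

3.3. *Two functions for which every cutoff is bad.* Both constructions use the following kernel bound.

LEMMA 3.3. *Let $F$ be a Schwartz function whose moments of order less than $m$ vanish. For $t\ge1$ and $1/t\le\rho\le1$, the kernel of $F(\rho(D-t))\Psi_t$ is bounded in absolute value by*
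$$Ct^m(t\rho)^{-(m+1)/2}\Big(1+\frac{d(x,y)}\rho\Big)^{-m-1}+Ct^m\int_{|v|>\tau_0/\rho}|\hat F(v)|\,dv.$$

PROOF. The operator equals
$$\frac1{2\pi\rho}\int\hat F(\tau/\rho)e^{-it\tau}e^{i\tau D}\Psi_t\,d\tau.$$
By fact 1, the kernel of $e^{i\tau D}\Psi_t$ is $O(t^m)$ for all $\tau$. This accounts for the range $|\tau|>\tau_0$.

In the other range use fact 5 with $n=m+3$, the bound $|\hat F(v)|\le C|v|^{(m-1)/2}(1+|v|)^{-m-1}$, and, with $d=d(x,y)$,
$$1+d/\rho\le(1+|\tau|/\rho)\big(1+t\big||\tau|-d\big|\big).$$
The integrand is then at most
$$Ct^m(t\rho)^{-(m-1)/2}(1+d/\rho)^{-m-1}\big(1+t\big||\tau|-d\big|\big)^{-2}.$$
Integration and division by $\rho$ supply the remaining factor $(t\rho)^{-1}$. □

The lower endpoint is forced by a density with a single singular point.

PROPOSITION 3.1. *Let $s>0$ and $1\le r,p\le\infty$. There is a density $g$ with $\|g\|_{s,r}<\infty$ such that, for all large $t$ and all $u$ in the range of $S_t$,*
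$$\|g-u\|_p\ge ct^{m(1/r-1/p)-s},\tag{3.22}$$
$$\|g-S_tg\|_1\ge ct^{m(1/r-1/p_0)-s},\qquad\|g-S_tg\|_{p_0}\ge ct^{m(1/r-1/p_0)-s}(\log t)^{1/p_0}.\tag{3.23}$$

PROOF. Fix $y\in\mathbf M$. Put $\gamma=s+m-m/r$ and $g=(1+\Delta)^{-\gamma/2}\delta_y$. This is a gamma mixture of heat kernels, hence a density. Fact 4 gives $\|(V_{2\lambda}-V_\lambda)g\|_r\le C\lambda^{-s}$, so $\|g\|_{s,r}<\infty$.

The function $w=\Psi_{4t}\delta_y$ is orthogonal to the range of $S_t$. It satisfies $\langle g,w\rangle\ge ct^{m-\gamma}$ and $\|w\|_{p'}\le Ct^{m/p}$, where $p'$ is the conjugate exponent. This proves (3.22).

Take a nonzero $a\ge0$ in $C_c^\infty(\frac12,1)$ and put $F(u)=\int a(\tau)\sin(u\tau)\,d\tau$. Then $\hat F$ is supported in $\frac12\le|\tau|\le1$, and $\int_0^\infty F=\int a(\tau)\tau^{-1}d\tau>0$. Let
$$u_\rho=F(\rho(D-t))\Psi_t\delta_y.$$
Apply (3.2) to $G(u)=1_{[t,\infty)}(u)(1+u^2)^{-\gamma/2}\psi(u/t)F(\rho(u-t))$, whose variation is $O(t^{-\gamma})$. This gives
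$$\langle g-S_tg,u_\rho\rangle=mv_m\frac{t^{m-1-\gamma}}\rho\Big\{\int_0^\infty F+O\Big(\frac1{t\rho}\Big)+O(\rho)\Big\}.\tag{3.24}$$
There are constants $C_0\ge1$ and $\rho_0\le\min(1,\tau_0)$ such that the expression in braces exceeds a positive constant for $C_0/t\le\rho\le\rho_0$. For such $\rho$ the second term in Lemma 3.3 vanishes. In particular $\|u_{\rho_0}\|_\infty\le Ct^{(m-1)/2}$. Since $(m-1)/2-\gamma=m(1/r-1/p_0)-s$, the first part of (3.23) follows.

For the second part, test against $w=\sum\rho u_\rho$, summed over the values $\rho=2^{-i}\rho_0\ge C_0/t$, $i\ge0$. By (3.24), $\langle g-S_tg,w\rangle\ge ct^{m-1-\gamma}\log t$. Lemma 3.3 gives
$$|w(x)|\le Ct^{m-1}(1+t\,d(x,y))^{-(m-1)/2}.$$
As $p_0'=2m/(m-1)$, it follows that $\|w\|_{p_0'}\le Ct^{(m-1)/2}(\log t)^{1/p_0'}$. Hölder's inequality completes the proof. □

For the upper endpoint we divide the frequencies into windows and give each window its own small ball. In that ball we place a wave which is bounded, but which focuses at the center when it is cut off inside the window. The sizes are chosen so that, in each dyadic range of frequencies, $\mathbf M$ has just enough room for the balls.

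PROPOSITION 3.2. *Let $s>0$. There is a continuous $g$ with $\int g=0$ and $\|g\|_{s,\infty}<\infty$ such that, for all large $t$ and all $u$ in the range of $S_t$,*
$$\|g-u\|_1\ge ct^{-s},\tag{3.25}$$
$$\|V_{2t}g-S_tg\|_\infty\ge ct^{m/p_1-s}.\tag{3.26}$$
*Consequently $\|g-S_tg\|_p\ge ct^{m(1/p_1-1/p)-s}$ for $1\le p\le\infty$.*

PROOF. Put $t_n=n^{1+1/m}$ and $\rho_n=n^{-1/m}$, so that $t_n\rho_n=n$. Choose points $x_n$ recursively so that
$$d(x_n,x_i)\ge\varepsilon\rho_n\ \text{ for }i<n,\qquad d(x_n,x_i)\ge\varepsilon\ \text{ for }n-10\le i<n.$$
This is possible for a small fixed $\varepsilon$, since the excluded volume is at most $C\varepsilon^m(n\rho_n^m+10)=11C\varepsilon^m$.

Choose a real $F\in C_c^\infty(-5,5)$ with $F\ge0$ on $[0,\infty)$ and $F=1$ on $[3,4]$. By adjusting it on $(-5,0)$ we make its moments of order less than $m$ vanish. Define
$$g_n=t_n^{-m}n^{(m+1)/2}F(\rho_n(D-t_n))\delta_{x_n},\qquad g=\sum_{n\ge10}t_n^{-s}g_n.$$
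The frequencies of $g_n$ lie in $[n^{1/m}(n-5),n^{1/m}(n+5)]\subset[t_n/2,2t_n]$. Lemma 3.3 gives
$$|g_n(x)|\le C(1+d(x,x_n)/\rho_n)^{-m-1},$$
because the second term of that lemma decreases faster than any power of $n$. By the separation of the points,
$$\sum_{n\le i<2n}|g_i|\le C,\qquad\sum_{i\ge n}t_i^{-s}|g_i|\le Ct_n^{-s}.\tag{3.27}$$
Since $V_\lambda g_i=g_i$ for $t_i\le\lambda/4$, we conclude that $\|g\|_{s,\infty}<\infty$. Clearly $g$ is continuous and $\int g=0$.

Let $t_n\le t\le t_{n+1}$ with $n$ large. Then $0\le\rho_n(t-t_n)\le3$. The positivity of $F$ on $[0,\infty)$ and fact 1 give
$$(g_n-S_tg_n)(x_n)\ge ct_n^{-m}n^{(m+1)/2}\,t_n^{m-1}/\rho_n=cn^{(m-1)/2}.$$
For $0<|i-n|\le10$, (3.3) gives $|(g_i-S_tg_i)(x_n)|\le C\rho_nn^{(m-1)/2}$. For $i<n-10$ we have $S_tg_i=g_i$. For $i>n+10$ we have $S_tg_i=0$, and these terms contribute $O(t^{-s})$ to $g-S_tg$ by (3.27). Thus
$$(g-S_tg)(x_n)\ge ct^{-s}n^{(m-1)/2}\ge ct^{m/p_1-s}.$$
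As $\|g-V_{2t}g\|_\infty\le Ct^{-s}$, this proves (3.26). The $L_p$ bound follows from (3.4), since $V_{2t}g-S_tg=V_{2t}(g-S_tg)$.

In the same way, fact 1 gives $\|g_i\|_2^2\ge c/i$ for large $i$, and $|\langle g_i,g_{i'}\rangle|\le C\rho_i/i$ for $0<|i-i'|\le10$. The other inner products vanish. Hence $\langle g,g_i\rangle\ge ct_i^{-s}/i$. The function $w=\sum_{2n\le i<4n}g_i$ is bounded by (3.27), is orthogonal to the range of $S_t$, and satisfies $\langle g,w\rangle\ge ct^{-s}$. This proves (3.25). □

**4. The risk of the Fourier estimate.** Write $\hat f_t=f^*_{t^2}=S_tP_N$. Its error is the sum of the sampling error $\hat f_t-S_tf$ and the projection error $S_tf-f$. Put
$$\zeta(\lambda)=(\lambda^m\log N/N)^{1/2},\qquad\nu(\lambda)=\begin{cases}(\lambda^m/N)^{1/2},&p<\infty,\\ \zeta(\lambda),&p=\infty.\end{cases}$$

4.1. *The sampling error.*

LEMMA 4.1. *Let $N\ge2$ and $1\le\lambda^m\le N$. Let $Z=G(D)(P_N-f)$, where $G$ is real, $|G|\le1$ and $G=0$ on $[\lambda,\infty)$.*

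(a) *$\mathbf E\|Z\|_2^2\le C\lambda^m/N$. For $2<p<\infty$, $\mathbf E\|Z\|_p\le C(1+\|f\|_{p/2})^{1/2}\nu(\lambda)$.*

(b) *If $f$ is bounded, then $\|Z\|_\infty\le C(\zeta(\lambda)+\zeta(\lambda)^2)$ with probability at least $1-N^{-3}$. The same bound holds for $\mathbf E\|Z\|_\infty$. Here $C$ depends on a bound for $f$.*

(c) *Let $G(D)=V_\lambda$ and $f\ge f_0/2$. Let $N\to\infty$ with $\log\lambda\asymp\log N$ and $\nu(\lambda)\le1$. If $p=\infty$, assume that $f$ is continuous. Then eventually $\|Z\|_p\ge c\nu(\lambda)$ with probability at least $c_1>0$, where $c_1$ depends only on $\mathbf M$.*

PROOF. The kernel $K$ of $G(D)$ is symmetric, and fact 1 gives $|K|\le C\lambda^m$ and $\int K(x,y)^2dy\le C\lambda^m$. Let $v(x)$ be the variance of $K(x,Y_1)$. Schur's test gives $\|v\|_q\le C\lambda^m\|f\|_q$ for $1\le q\le\infty$.

(a) The first bound is the case $q=1$. The second follows by integrating Rosenthal's inequality
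$$\mathbf E|Z(x)|^p\le C(v(x)/N)^{p/2}+CN^{1-p}\lambda^{m(p-2)}v(x).$$

(b) Sobolev's inequality gives $\|\nabla Z\|_\infty\le C\lambda^{m+1}\|Z\|_\infty$. Hence $\|Z\|_\infty$ is at most twice the maximum of $|Z|$ over a fixed set of $O(N^{m+1})$ points. Bernstein's exponential inequality at these points gives the probability bound. The bound on the mean follows because $\|Z\|_\infty\le CN$ always.

(c) For large $\lambda$,
$$v(x)\ge\tfrac12f_0\sum_{\mu_l>0}\chi(\mu_l/\lambda)^2\phi_l(x)^2\ge c\lambda^m.$$
Therefore $\mathbf EZ(x)^4\le Cv(x)^2/N^2$, and Hölder's inequality gives $\mathbf E|Z(x)|\ge c(\lambda^m/N)^{1/2}$. Since $\mathbf E\|Z\|_1^2\le C\lambda^m/N$, the Paley–Zygmund inequality proves the assertion for $p<\infty$.

Let $p=\infty$. Take $n\ge c\lambda^m$ disjoint balls $O_i$ with centers $z_i$ and radius $A/\lambda$, where $A$ is a large constant. Put $\pi_i=\int_{O_i}f$ and
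$$f_i=f\cdot\{1+\delta(1_{O_i}-\pi_i)\},\qquad\delta=c'\zeta(\lambda),\qquad 0<c'\le\tfrac12.$$
Since $V_\lambda f\to f$ uniformly, fact 4 shows that $V_\lambda(f_i-f)(z_i)\ge c\delta$ if $A$ is large enough. For a sample from $f_i$, the variable $Z(z_i)$ thus has mean at least $c\delta$ and variance $O(\lambda^m/N)=o(\delta^2)$. So the event $\|Z\|_\infty\ge c\delta/2$ has probability tending to 1 under the uniform mixture of these $n$ sample laws.

The indicators of disjoint balls are negatively correlated. Hence the chi-square divergence of the mixture from the true sample law is at most
$$n^{-1}(1+\delta^2\max_i\pi_i)^N\le n^{-1}N^{Cc'^2}.$$
This tends to 0 for small $c'$. The event therefore has probability tending to 1 under $f$ as well. □

4.2. *The projection error and the choice of the cutoff.* Let $f\in\mathcal F(s,r,L)$ with $s>\kappa$, and let $\lambda=2^j$. Note that $\kappa\ge m(1/r-1/p)_+$. Applying (3.4) to the differences $V_{2^{i+1}}f-V_{2^i}f$, we find
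$$\|f\|_p\le CL,\qquad\|f-V_\lambda f\|_p\le CL\lambda^{\kappa-s}.\tag{4.1}$$
In particular $f$ is continuous if $p=\infty$. For $t\ge\lambda$ we have $f-S_tf=(I-S_t)(f-V_\lambda f)$. Now apply (3.5).

CONCLUSION. There is a $t\in[\lambda,2\lambda]$, depending on $f$, such that
$$\|f-S_tf\|_p\le CL\lambda^{\kappa-s}\ell(\lambda).\tag{4.2}$$

To find a good cutoff from the data, we compare with the pilot estimate $\tilde f=V_\lambda P_N$. Only finitely many projections $E_T$ have $0<T\le4\lambda^2$. Let $\hat T$ index the first of them that minimizes $\|f_T^*-\tilde f\|_p$. By the triangle inequality,
$$\|f^*_{\hat T}-f\|_p\le\min_{T\le4\lambda^2}\|f_T^*-f\|_p+2\|\tilde f-f\|_p.\tag{4.3}$$

4.3. *Proof of Theorem* 2.2. (i) By (4.1)–(4.3) and Lemma 4.1, the risk of $f^*_{\hat T}$ is at most
$$C\{\lambda^{\kappa-s}\ell(\lambda)+\nu(\lambda)\},$$
provided $\nu(2\lambda)\le1$. A dyadic $\lambda$ which balances the two terms gives the stated bounds.

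(ii) We also allow $s=\kappa>0$ in the first two cases of (2.1), with $R_N=1$. This is needed in Section 4.4.

In the first case of (2.1), and in the third case when $r<p$, let $f=(1-a)f_0+ag$ with $g$ from Proposition 3.1. Otherwise let $f=f_0+ag$ with $g$ from Proposition 3.2. For small $a>0$ we have $f\in\mathcal F(s,r,L)$ and $f\ge f_0/2$. The lower bounds of the relevant proposition hold for $f$, say for $t\ge t_0$.

Put $\beta(t)=t^{\kappa-s}$, multiplied by $(\log t)^{1/p_0}$ if $r\le p=p_0$ and $s>\kappa$. Increasing $t_0$, we may assume that $\beta$ is nonincreasing and at most 1 on $[t_0,\infty)$. Fix a small $\varepsilon\in(0,1)$ and, for large $N$, define $\lambda\ge t_0$ by
$$\nu(\lambda)=\varepsilon\beta(\lambda).$$
Then $\log\lambda\asymp\log N$ and $\nu(\lambda)\asymp R_N$. We bound the error for all $t$ simultaneously.

For $t\le t_0$, the error is at least the distance of $f$ from the range of $S_{t_0}$, which is positive.

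For $t\ge\lambda$ we have $V_\lambda(\hat f_t-f)=V_\lambda(P_N-f)$. By (3.4) and Lemma 4.1(c), with probability at least $c_1$,
$$\inf_{t\ge\lambda}\|\hat f_t-f\|_p\ge c\nu(\lambda).$$

It remains to show that, with probability at least $1-c_1/2$,
$$\inf_{t_0\le t\le\lambda}\|\hat f_t-f\|_p\ge c\beta(\lambda).\tag{4.4}$$
In the third case of (2.1) this holds for every sample, by (3.22) or (3.25), because $\hat f_t$ lies in the range of $S_\lambda$.

In the first case, (3.23) gives $\|S_tf-f\|_p\ge c\beta(\lambda)$. Since $p<2$,
$$\sup_{t\le\lambda}\|\hat f_t-S_tf\|_p\le C\|\hat f_\lambda-S_\lambda f\|_2.$$
The right side has mean at most $C\varepsilon\beta(\lambda)$. Markov's inequality gives (4.4) for small $\varepsilon$.

In the second case $f$ is bounded. There are $O(N)$ distinct projections $S_t$ with $t\le\lambda$. Grouping them dyadically and using Lemma 4.1(b), we find that with probability tending to 1,
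$$\|\hat f_t-S_tf\|_\infty\le C(\zeta(t)+\zeta(t)^2)\qquad\text{for all }t_0\le t\le\lambda.$$
The ratio of the right side to $t^{m/p_1-s}$ increases with $t$. At $t=\lambda$ it is at most $C\varepsilon$ if $p=\infty$, and at most $C\varepsilon\lambda^{-m/p}\log N$ if $p<\infty$. For small $\varepsilon$ and large $N$, (3.26) therefore gives
$$\|V_{2t}(\hat f_t-f)\|_\infty=\|\hat f_t-V_{2t}f\|_\infty\ge ct^{m/p_1-s}.$$
By (3.4), $\|\hat f_t-f\|_p\ge c\beta(t)\ge c\beta(\lambda)$, which is (4.4).

Altogether $\inf_t\|\hat f_t-f\|_p\ge cR_N$ with probability at least $c_1/2$. □

4.4. *Proof of Theorem* 2.1. Assume (a) and put $q=\max(p,p_0)$. Then $p\le q\le r$ and $p_0\le q\le p_1$. If $u$ is a finite sum of eigenfunctions, then $S_tu=u$ for large $t$. So (3.6) gives
$$\limsup_{J\to\infty}\frac1J\int_1^{2^J}\|S_tf-f\|_q^q\,\frac{dt}t\le C\|f-u\|_q^q.$$
Such $u$ are dense in $L_q$, so the left side is zero. Hölder's inequality now gives (c), and (c) implies (b).

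To obtain (d), use the rule of Section 4.2 with a dyadic $\lambda\asymp N^{1/(2m)}$. Since $f\in L_p$ and $p<\infty$, fact 4 and Lemma 4.1(a) give $\mathbf E\|\tilde f-f\|_p\to0$. For each fixed $T$, (4.3) then yields
$$\limsup_{N\to\infty}\mathbf E\|f^*_{\hat T}-f\|_p\le\|E_Tf-f\|_p.$$
By (b), the right side can be made arbitrarily small.

Now suppose that (a) fails. As $p\le r$, we are in one of the first two cases of (2.1), and $\kappa>0$. The density constructed in Section 4.3, taken with $s=\kappa/2$, belongs to $L_r$. By Proposition 3.1 or 3.2 it satisfies $\|S_tf-f\|_p\ge ct^{\kappa/2}$ for all large $t$. This disproves (b) and (c) and gives the last assertion of the theorem. With $s=\kappa$, Section 4.3 gives a density in $L_r$ for which $\mathbf E\inf_T\|f_T^*-f\|_p\ge c$ for all large $N$. This disproves (d). □

**5. Comparison to a cutoff fixed in advance.** For $1\le p<\infty$ and $p\ne2$, no nonrandom sequence $T_N$ gives $\mathbf E\|f^*_{T_N}-f\|_p\to0$ at all densities in $L_p$. Otherwise Jensen's inequality would give $E_{T_N}f\to f$ for all $f\in L_p$, and the $E_{T_N}$ would be uniformly bounded. By transplantation [Kenig, Stanton and Tomas (1982)], the indicator of a ball would then be a Fourier multiplier of $L_p(\mathbb R^m)$, contrary to Fefferman (1971). Thus, for $r=p\neq2$, the cutoff in Theorem 2.1(d) cannot be fixed in advance.

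For large $p$, a fixed cutoff also loses a power of $N$ at smooth densities.

PROPOSITION 5.1. *Let $2m/(m-1)<p\le\infty$, $\kappa'=(m-1)/2-m/p$ and $s>\kappa'$. For all large $N$,*
$$\inf_{T>0}\ \sup_{f\in\mathcal F(s,p,L)}\mathbf E\|f_T^*-f\|_p\ge cN^{-(s-\kappa')/(2(s-\kappa')+m)}.$$

PROOF. For bounded $t=\sqrt T$ the supremum is bounded away from zero. For large $t$, take $u=u_{\rho_0}$ from the proof of Proposition 3.1. Its frequencies lie in $[t/4,8t]$, and $\|u\|_\infty\le Ct^{(m-1)/2}$. Hence $f=f_0+at^{-s-(m-1)/2}u$ belongs to $\mathcal F(s,p,L)$ for a small fixed $a$.

The computation (3.24) with $\gamma=0$ gives $(u-S_tu)(y)\ge ct^{m-1}$. By Jensen's inequality and (3.4), the risk at $f$ is at least $ct^{\kappa'-s}$. The first part of the proof of Lemma 4.1(c), with $\lambda=\min(t,N^{1/m})$, shows that the risk at $f_0$ is at least $c\min(1,(t^m/N)^{1/2})$. The larger of these two bounds is at least the stated one. □

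For $r=p>2m/(m-1)$ one has $\kappa'>\kappa$, so the rule of Section 4.2 beats every fixed cutoff by a power of $N$ in maximal risk. If moreover $p<p_1$, it attains the rate $N^{-s/(2s+m)}$ of the smoothed estimate $V_\lambda P_N$. For $r=p$ outside $[p_0,p_1]$ and $s>\kappa$, Theorem 2.2 shows that no choice of a sharp cutoff matches the smoothed estimate.

REMARK. We do not know whether the additional logarithmic factor in Theorem 2.2(i) is needed when $\min(r,p)=p_1$. Theorem 2.1 has no exceptional case.
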